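# On the minimax recovery of regression and derivative functions from exact product moments on [0,1]

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hausdorff moment problem; regression function; optimal recovery; Gauss quadrature

**Abstract.** Let $X$ have a distribution on $[0,1]$ with infinite support. The regression function $r(x)=E(Y\mid X=x)$ is to be recovered from the exact moments $EX^j$ and $EYX^j$, $j\le\alpha$. Suppose first that the distribution of $X$ is known only through its moments. For a concave modulus of continuity $\omega$, the minimax error at $x$ is shown to equal $\omega(\rho_\alpha(x))$, where $\rho_\alpha^2(x)$ is a generalized eigenvalue of moment matrices. This holds for every $\alpha\ge2$ and every $x$ at distance at least $\rho_\alpha(x)$ from the endpoints. For classes of $k$ times differentiable functions and $\alpha\ge 2k+3$, the largest gap between Gauss nodes determines the uniform minimax errors for $r$ and its derivatives, up to factors depending only on $k$. Finally, over all densities $f\ge\beta$ of $X$, known or unknown, with $0<\beta<1$, the uniform minimax error on the Hölder class of order $s>0$ is asymptotic to $B_s(\log\alpha/(2\alpha))^s$. The constant is given by an extremal problem; $B_s=1$ for $s\le1$, and $B_2=1/4$.

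## 1. Introduction

Information about a response $Y$ and a predictor $X\in[0,1]$ is sometimes available only as a list of averages
$$m(i,j)=E(Y^iX^j),\qquad j=0,1,\dots,\alpha .$$
This paper asks how accurately the vectors $m_i=(m(i,j))_{j\le\alpha}$, $i=0,1$, determine $r(x)=E(Y\mid X=x)$. The distribution $F$ of $X$ is called the design.

For the uniform design, Mnatsakanov and Garai [1, Theorem 1] studied an approximation $r^{MG}_\alpha$ based on beta kernels. For continuous $r$ and for $r\in C^2$, respectively, they obtained
$$\|r^{MG}_\alpha-r\|\le\Delta(r,\delta)+\frac{2\|r\|}{\delta^2(\alpha+2)},\qquad 
\|r^{MG}_\alpha-r\|\le\frac{2\|r'\|+\|r''\|/8}{\alpha+2}+o\Big(\frac1\alpha\Big).\tag{1}$$
Here $\|\cdot\|$ is the sup-norm, $\Delta$ is the modulus of continuity, and $0<\delta<1$. Their bound for a known non-uniform density $f$ involves $\Delta(f,\delta)$ and $\sup f/\inf f$. For an unknown design they propose a ratio of two approximations, without an error bound.

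Three other techniques are relevant.

* For a known uniform or beta design, $m_1$ gives the first Legendre or Jacobi coefficients of $r$ (see [2]). Smoothly truncated expansions then have error $O(\alpha^{-s})$ for smoothness $s$ (see [3]). A better order than (1) for this design is therefore already known.
* For a general reference measure, polynomial least squares converges in $L^2$ [4]. Rates for recovering densities with Sobolev regularity by mollified Christoffel–Darboux kernels are given in [5].
* One may average $Y$ against the normalized square of the Christoffel–Darboux kernel of $F$, following Nevai [6]. This needs only $m_0$ and $m_1$. However, these kernels can fail to concentrate at almost every point of a subinterval of the support [7].

I am not aware of earlier minimax results for an arbitrary design. The following are proved here.

* Theorem 1 replaces the first bound in (1) by the *exact* minimax error, for finite $\alpha$ and away from the endpoints. It covers every design with infinite support that is known only through $m_0$.
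* Theorem 2 replaces the second bound by matching upper and lower bounds, in the same setting and for every smoothness order. Its constants do not depend on the design.
* Theorem 3 shows that the assumption $f\ge\beta$ with $0<\beta<1$ does not by itself give the order $\alpha^{-s}$, even when $f$ is known. It finds the true minimax order and its sharp constant for all $s>0$.

Several tools are borrowed. Minimizing the second moment of a positive kernel is a classical idea of Korovkin type, and (3) below is Lasserre's bound [8] for the polynomial $(t-x)^2$. Removing the nearest zeros from an orthogonal polynomial and applying Gauss quadrature is a device of DeVore and Bojanic [9,10]; see also [11]. The decomposition (5) is known [12,13]. The related question of whether given moments allow an interval to carry no mass is treated in [14], and by a spectral test in [15]. Identity (8) goes back to Jacobi (see [16]). The gap estimate that opens the proof of Theorem 3 is the Erdős–Turán argument [17, §6.11]. Midpoint rules and indistinguishable pairs $\pm r$ are standard in optimal recovery [18].

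Section 2 treats the regression function, first for a design known through its moments and then for densities bounded below. It ends with a comparison with (1). Section 3 treats derivatives, and Section 4 concludes.

## 2. Approximations of $r(x)$

Let $\mathcal P_n$ be the polynomials of degree at most $n$, and $\mathcal P_n^+$ those that are nonnegative on $[0,1]$. The design $F$ always has infinite support, so $\int|Q|\,dF$ is a norm on $\mathcal P_n$. For a design $G$, write $m_1(r,G)=(\int t^jr\,dG)_{j\le\alpha}$.

Throughout, $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)$. Such a function is subadditive, and
$$\omega(d)\min(1,u/d)\le\omega(u)\le\omega(d)\max(1,u/d),\qquad d>0.\tag{2}$$
Let $W^kH^\omega$ be the class of $r\in C^k[0,1]$ with $|r^{(k)}(u)-r^{(k)}(v)|\le\omega(|u-v|)$, and let $H^\omega=W^0H^\omega$.

### 2.1. Distribution of $X$ is known only through its moments

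Let $\mathcal F_\alpha(F)$ be the set of designs with the same vector $m_0$ as $F$. For $W=W^kH^\omega$, define the minimax error
$$e_\alpha(x;W,F)=\inf_A\ \sup_{r\in W,\ G\in\mathcal F_\alpha(F)}|A(m_1(r,G))-r(x)|,$$
where $A:\mathbb R^{\alpha+1}\to\mathbb R$ is arbitrary. Let $e^\circ_\alpha\le e_\alpha$ be the same quantity with $G$ restricted to designs having a smooth, strictly positive density. The lower bounds are proved for $e^\circ_\alpha$, so they do not depend on degenerate designs.

**Lemma 1.** *Let $r\in W$, and let $G$ be a design with infinite support such that $m_1(r,G)=0$. If designs $G_n$ converge weakly to $G$, then for large $n$ there are $r_n\in W$ with $m_1(r_n,G_n)=0$ and $r_n\to r$ in $C^k$.*

**Proof.** Let $p_n$ be the projection of $r$ onto $\mathcal P_\alpha$ in $L^2(G_n)$. The Gram matrices of the monomials converge to an invertible matrix, and $m_1(r,G_n)\to0$. Hence $p_n\to0$. By (2), the functions $r_n=(r-p_n)/(1+\|p_n^{(k+1)}\|/\omega(1))$ belong to $W$, and they have the required properties. □

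**Lemma 2.** *Let $S=[0,1]\setminus(a,b)$ with $0<a<b<1$. Suppose that $\int Q\,dF>0$ for every nonzero $Q\in\mathcal P_\alpha$ that is nonnegative on $S$. Let $r\in W$ vanish on $S$. Then there are $G_n\in\mathcal F_\alpha(F)$ with smooth positive densities, and $r_n\in W$, such that $m_1(r_n,G_n)=0$ and $r_n\to r$ in $C^k$. In particular, $e_\alpha^\circ(x;W,F)\ge|r(x)|$.*

**Proof.** By compactness there is $c>0$ with $\int Q\,dF-c\int_SQ\,dt\ge0$ for all $Q\in\mathcal P_\alpha$ that are nonnegative on $S$. By Riesz's theorem [14], a linear functional with this positivity property is integration against a positive measure on $S$. Adding $c\,dt$ on $S$ to that measure gives a design $G\in\mathcal F_\alpha(F)$ whose support is $S$. Thus $m_1(r,G)=0$.

The moment vectors of smooth positive functions on $[0,1]$ form a convex cone $\mathcal C$. Its closure is the cone of moment vectors of all positive measures. The vector $m_0$ is interior to this closure, because $\int Q\,dF>0$ for nonzero $Q\in\mathcal P_\alpha^+$. By convexity, $m_0$ is interior to $\mathcal C$.

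Take smooth positive probability densities $g_n\to G$ weakly, with moment vectors $\mu_n$. Choose $0<\varepsilon_n\to0$ with $|\mu_n-m_0|/\varepsilon_n\to0$. Then $(m_0-(1-\varepsilon_n)\mu_n)/\varepsilon_n\to m_0$. For large $n$ this is therefore the moment vector of a smooth positive probability density $h_n$. The densities $(1-\varepsilon_n)g_n+\varepsilon_nh_n$ define designs $G_n\in\mathcal F_\alpha(F)$ converging to $G$, and Lemma 1 gives $r_n$.

The pairs $(r_n,G_n)$ and $(-r_n,G_n)$ have the same data. Every method thus errs by at least $|r_n(x)|$ on one of them. □

#### 2.1.1. Model A: $r$ has a given modulus of continuity

For $\alpha\ge2$ and $x\in[0,1]$, define $\rho_\alpha(x)>0$ by
$$\rho_\alpha^2(x)=\min\Big\{\int(t-x)^2K(t)\,dF(t):\ K\in\mathcal P_{\alpha-2}^+,\ \int K\,dF=1\Big\}.\tag{3}$$
The minimum is taken over a compact set, and the problem involves only $m_0$. By the Markov–Lukács theorem [17], it suffices to consider $K=vp^2$ with $v\in\{1,t,1-t,t(1-t)\}$. For each $v$, the minimum is the smallest generalized eigenvalue of a pair of Hankel matrices.

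Let $K_x(t)=\sum_jc_j(x)t^j$ be a minimizer. The first approximation is
$$r_\alpha^*(x)=\sum_{j=0}^{\alpha-2}c_j(x)\,m(1,j)=E\big(YK_x(X)\big).\tag{4}$$

**Theorem 1.** *Let $\alpha\ge2$, and let $F$ be any design with infinite support.*

*(i) For all $x\in[0,1]$, all $r\in H^\omega$ and all designs in $\mathcal F_\alpha(F)$,*
$$|r_\alpha^*(x)-r(x)|\le\omega(\rho_\alpha(x)).$$
*For any continuous $r$, the error is at most $2\Delta(r,\rho_\alpha(x))$.*

*(ii) If $\rho_\alpha(x)\le\min(x,1-x)$, then*
$$e_\alpha(x;H^\omega,F)=e^\circ_\alpha(x;H^\omega,F)=\omega(\rho_\alpha(x)).$$
*At such points, (4) is exactly minimax for all $\omega$ simultaneously.*

**Proof.** (i) Write $\rho=\rho_\alpha(x)$. For $G\in\mathcal F_\alpha(F)$, the measure $d\mu=K_x\,dG$ has mass one, and $\int(t-x)^2d\mu=\rho^2$. Jensen's inequality gives
$$\Big|\int r\,d\mu-r(x)\Big|\le\int\omega(|t-x|)\,d\mu\le\omega\Big(\int|t-x|\,d\mu\Big)\le\omega(\rho).$$
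The second claim follows from $\Delta(r,u)\le(1+u/\rho)\Delta(r,\rho)$.

(ii) Fix $0<\tau<\rho$. Put $a=x-\tau$, $b=x+\tau$, $S=[0,1]\setminus(a,b)$ and
$$g(t)=(t-a)(t-b)=(t-x)^2-\tau^2.$$
We first show that every $Q\in\mathcal P_\alpha$ that is positive on $S$ has the form
$$Q=Q_1+gQ_2,\qquad Q_1\in\mathcal P_\alpha^+,\quad Q_2\in\mathcal P_{\alpha-2}^+.\tag{5}$$
Such a $Q$ has an even number of zeros in $(a,b)$, counted with multiplicity. It is therefore the product of a polynomial positive on $[0,1]$ and of factors $q(t)=(t-z)(t-z')$ with $a<z\le z'<b$.

For one such factor, let $\kappa=\max_{[z,z']}q/g\in[0,1)$. The quadratic $q-\kappa g$ is nonnegative on $(a,b)$ and vanishes at some $t_0\in(a,b)$. Hence $q=(1-\kappa)(t-t_0)^2+\kappa g$. Multiplying out and separating even and odd powers of $g$ gives (5).

By (3), (5), the equivalence of norms and $|g|\le1$,
$$\int Q\,dF\ge\int Q_1\,dF+(\rho^2-\tau^2)\int Q_2\,dF\ge c(\|Q_1\|+\|Q_2\|)\ge c\|Q\|,$$
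with $c>0$ independent of $Q$. Adding a small constant and passing to the limit extends the resulting inequality to all $Q\ge0$ on $S$. So Lemma 2 applies.

The function $r(t)=\max\{0,\omega(\tau)-\omega(|t-x|)\}$ lies in $H^\omega$ and vanishes on $S$. Thus $e_\alpha^\circ\ge\omega(\tau)$. Letting $\tau\uparrow\rho$ and using (i) completes the proof. □

**Corollary 1.** *(i) For every continuous $r$, $r_\alpha^*\to r$ uniformly on the support of $F$.*

*(ii) Suppose that $r\in H^\omega$ and that $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ belongs to $H^{\omega_1}$. Then $\sigma_\alpha^2(x)=\sum_jc_j(x)m(2,j)-r_\alpha^*(x)^2$ is nonnegative, and*
$$|\sigma_\alpha^2(x)-\sigma^2(x)|\le\omega_1(\rho_\alpha(x))+\omega(\rho_\alpha(x))^2.$$

**Proof.** (i) The function $\rho_\alpha$ is 1-Lipschitz by Minkowski's inequality, and it is nonincreasing in $\alpha$. Kernels proportional to $(1-(t-x)^2)^n$ show that $\rho_\alpha(x)\to0$ at each point of the support. By Dini's theorem the convergence is uniform there.

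(ii) With $\mu$ as above, $\sigma_\alpha^2(x)=\int\sigma^2d\mu+\operatorname{Var}_\mu(r)$. Theorem 1(i) handles the first term. Let $a_0+a_1u$, with $a_0,a_1\ge0$, be a supporting line of $\omega$ at $\rho$. Then
$$\operatorname{Var}_\mu(r)\le\int(a_0+a_1|t-x|)^2d\mu\le(a_0+a_1\rho)^2=\omega(\rho)^2.\qquad\square$$

#### 2.1.2. Model B: $r$ has $k$ derivatives

Let $\alpha\ge2k+3$ and $N=\lceil\alpha/2\rceil$. Let $\xi_1<\dots<\xi_N$ be the zeros of the orthogonal polynomial of degree $N$ for $F$. They lie in $(0,1)$ and are determined by $m_0$. They are the nodes of the Gauss rule, a probability measure with positive weights that agrees with $F$ on $\mathcal P_{2N-1}$. Nodes of consecutive orders interlace [17].

Put $\xi_0=0$, $\xi_{N+1}=1$ and
$$\delta_\alpha=\max_{0\le i\le N}(\xi_{i+1}-\xi_i).$$
Let $d_1(x)\le\dots\le d_N(x)$ be the distances from $x$ to the $N$ nodes. Then $d_j(x)\le j\delta_\alpha$.

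Let $w_x(t)=\prod(t-\xi_i)^2$, where the product omits the $k+2$ nodes nearest to $x$. Define $q_x\in\mathcal P_k$ by the weighted least squares equations
$$E\big[(Y-q_x(X))\,X^jw_x(X)\big]=0,\qquad j=0,\dots,k.\tag{6}$$
This system is nonsingular, and its coefficients are determined by $m_0$ and $m_1$. The second approximation is $r_{\alpha,k}(x)=q_x(x)$.

**Theorem 2.** *Let $k\ge0$ and $\alpha\ge2k+3$, and let $F$ be any design with infinite support.*

*(i) For all $x\in[0,1]$, all $r\in W^kH^\omega$ and all designs in $\mathcal F_\alpha(F)$,*
$$|r_{\alpha,k}(x)-r(x)|\le\frac{2^{(k+1)/2}}{k!}\,d^k\omega(d),\qquad d=d_{k+2}(x).$$
*For any $r\in C^{k+1}[0,1]$,*
$$|r_{\alpha,k}(x)-r(x)|\le\frac{\|r^{(k+1)}\|}{(k+1)!}\,d_2(x)\cdots d_{k+2}(x).\tag{7}$$

*(ii) There are $c_k,C_k>0$, depending only on $k$, such that*
$$c_k\,\delta_\alpha^k\,\omega(\delta_\alpha)\le\sup_xe_\alpha^\circ(x;W^kH^\omega,F)\le\sup_xe_\alpha(x;W^kH^\omega,F)\le C_k\,\delta_\alpha^k\,\omega(\delta_\alpha).$$

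**Proof.** (i) Let $G\in\mathcal F_\alpha(F)$. For $\mathbf t=(t_0,\dots,t_k)$, let $V(\mathbf t)$ be the Vandermonde determinant. Let $\Pi$ be the probability measure proportional to $V(\mathbf t)^2\prod_iw_x(t_i)\,dG(t_i)$. Its normalizing constant is the same as for $F$, and hence is positive. Let $L_{\mathbf t}r=\sum_ir(t_i)\ell_i$ be the Lagrange interpolant of $r$ at $\mathbf t$. Then
$$q_x=\int L_{\mathbf t}r\,d\Pi(\mathbf t).\tag{8}$$
Indeed, both sides are linear in $r$ and reproduce $\mathcal P_k$. Moreover, $\ell_i(y)V(\mathbf t)$ does not depend on $t_i$, so $\ell_i(y)V(\mathbf t)^2$ is a polynomial of degree at most $k$ in $t_i$. Both sides therefore vanish when $r$ is orthogonal to $\mathcal P_k$ in $L^2(w_x\,dG)$. This proves (8).

Let $\Psi(\mathbf t)$ be a polynomial of degree at most 2 in each variable. Then $\Psi V^2\prod_iw_x(t_i)$ has degree at most $2+2k+2(N-k-2)=2N-2$ in each variable. Hence $\int\Psi\,d\Pi$ is unchanged when $G$ is replaced by the Gauss rule. After this replacement, $t_0,\dots,t_k$ are distinct nodes among the $k+2$ nearest to $x$. Consequently,
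$$\int\prod_{i=0}^k(x-t_i)^2\,d\Pi\le(d_2\cdots d_{k+2})^2,\qquad\int\prod_{i=0}^k\Big(1+\frac{(x-t_i)^2}{d^2}\Big)d\Pi\le2^{k+1}.\tag{9}$$
Now (7) follows from (8), the Lagrange remainder formula, the Cauchy–Schwarz inequality and the first bound in (9).

For $r\in W^kH^\omega$, write the remainder with divided differences:
$$r(x)-L_{\mathbf t}r(x)=\big(r[x,t_1,\dots,t_k]-r[t_0,t_1,\dots,t_k]\big)\prod_{i=1}^k(x-t_i).$$
By the Hermite–Genocchi formula, $r[y_0,\dots,y_k]$ is $1/k!$ times the uniform average of $r^{(k)}(\sum_i\lambda_iy_i)$ over the simplex of weights. The bracket is thus at most $\omega(|x-t_0|)/k!$ in absolute value. By (2),
$$|r(x)-L_{\mathbf t}r(x)|\le\frac{d^k\omega(d)}{k!}\prod_{i=0}^k\Big(1+\frac{(x-t_i)^2}{d^2}\Big)^{1/2}.\tag{10}$$
Integrating and using the second bound in (9) proves the first claim.

(ii) The upper bound follows from (i), (2) and $d\le(k+2)\delta_\alpha$.

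For the lower bound, use the Gauss rule of $F$ with $N'=\lfloor\alpha/2\rfloor+1\in\{N,N+1\}$ nodes. It is exact on $\mathcal P_\alpha$. By interlacing, some open subinterval of $(0,1)$ of length $\delta_\alpha/2$ contains none of its nodes. Let $(a,b)$ be the middle half of this interval, let $x$ be its centre, and put $S=[0,1]\setminus(a,b)$.

If $Q\in\mathcal P_\alpha$ is nonnegative on $S$, then $\int Q\,dF\ge0$. The nodes are interior points of $S$, so equality forces a double zero at each node. Since $2N'>\alpha$, this gives $Q=0$. Thus Lemma 2 applies.

Fix a smooth $\varphi$ supported in $[-1/8,1/8]$ with $\varphi(0)=1$, and put
$$r(t)=c_k\,\delta_\alpha^k\,\omega(\delta_\alpha)\,\varphi\big((t-x)/\delta_\alpha\big).\tag{11}$$
For small $c_k$ we have $|r^{(k)}(u)-r^{(k)}(v)|\le\omega(\delta_\alpha)\min(1,|u-v|/\delta_\alpha)$. Hence $r\in W^kH^\omega$ by (2). This function vanishes on $S$, and Lemma 2 gives the lower bound. □

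**Remark 1.** Let $\alpha\ge3$. Taking $K$ proportional to $w_x$ with $k=0$ in (3) gives $\rho_\alpha(x)\le d_2(x)$. The hypothesis of Theorem 1(ii) therefore holds whenever $\xi_2\le x\le\xi_{N-1}$.

For odd $\alpha$, the Gauss rule also gives $\rho_\alpha(x)\ge d_1(x)$. At the midpoint of two consecutive nodes, the minimax error on $H^\omega$ is then exactly $\omega((\xi_{i+1}-\xi_i)/2)$.

### 2.2. Density of $X$ is bounded from below

Write $s=k+\gamma$, with an integer $k\ge0$ and $0<\gamma\le1$. Let $\Sigma_s=W^kH^\omega$ with $\omega(u)=u^\gamma$, and use the same notation on other intervals. Define
$$B_s=\sup\{\|b\|:\ b\in\Sigma_s(\mathbb R),\ b=0\text{ outside }[-1,1]\}.$$
Taylor's formula gives $0<B_s\le1$. For $s\le1$, the function $\max(0,1-|u|^s)$ shows that $B_s=1$.

For $s=2$, the derivative $b'$ vanishes at an extremum of $b$ and at the nearer endpoint. These points are at most 1 apart, so $B_2\le1/4$. Equality holds for $b''=-1$ on $|u|<1/2$ and $b''=1$ on $1/2<|u|<1$.

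**Model C.** Let $\mathcal G_\beta$ be the set of designs with a density $f\ge\beta$, and put
$$R_\alpha=\inf_A\ \sup_{F\in\mathcal G_\beta,\ r\in\Sigma_s}\ \sup_{x\in[0,1]}|A(x,m_0,m_1)-r(x)|.$$
Let $R_\alpha'\le R_\alpha$ be the same quantity when $A$ is also given $F$ itself.

In this subsection $\lambda=\log\alpha/\alpha$ and $t(\theta)=\sin^2(\theta/2)$, and the constants $c,C$ do not depend on $\alpha$. If $\Phi$ is a trigonometric polynomial of degree $n$, then $\Phi(\theta)+\Phi(-\theta)$ is an algebraic polynomial of degree at most $n$ in $t(\theta)$. With the Chebyshev polynomial $T_n$, put
$$\Gamma_{n,\eta}(\phi)=T_n\Big(\frac{\cos(\phi/2)}{\cos(\eta/2)}\Big)^2,\qquad0<\eta\le\pi/2.$$
This is a nonnegative trigonometric polynomial of degree $n$. It is at most 1 when $\operatorname{dist}(\phi,2\pi\mathbb Z)\ge\eta$.

**Lemma 3.** *Let $x_\alpha\to x\in(0,1)$ and $h=\lambda\sqrt{x(1-x)}$. Let $I$ be a compact interval of length greater than 2, and let $Z\subset I$ be finite. There are $\varepsilon>0$, a compact set $J\subset I\setminus Z$ and a nondegenerate interval $J_0\subset J$ with the following property. For every integer $D\ge1$ and all large $\alpha$, some $K\in\mathcal P^+_{(1-\varepsilon)\alpha}$ satisfies, for $x_\alpha+hu\in[0,1]$,*
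$$K(x_\alpha+hu)\ge\alpha\quad(u\in J_0),\qquad K(x_\alpha+hu)\le C_D(1+|u|)^{-D}\quad(u\notin J).$$

**Proof.** After shifting $x_\alpha$ by a fixed multiple of $h$, we may take $I=[-\ell',\ell']$. Fix $1<\ell<\ell'$. Choose a nondegenerate compact interval $J_1\subset(-1,1)$, disjoint from $Z+2\pi\mathbb Z$, on which $\ell^2-v^2>1$. Let $J_0$ be a nondegenerate compact interval in its interior.

Define $\theta_\alpha\in(0,\pi)$ by $t(\theta_\alpha)=x_\alpha$, and write $\theta=\theta_\alpha+\lambda v$. Put
$$n=\lfloor(1-(|Z|+2)\varepsilon)\alpha\rfloor,\qquad\kappa=\lfloor\varepsilon\log\alpha\rfloor,\qquad\mu=\lfloor1/\lambda\rfloor,$$
$$\Phi(\theta)=\Gamma_{n,\lambda\ell}(\lambda v)\cdot\prod_{z\in Z}\sin^{2\kappa}\frac{\mu\lambda(v-z)}2\cdot\Big(\frac{\sin(\mu\lambda v/2)}{\mu\sin(\lambda v/2)}\Big)^{2D}.$$
For large $\alpha$, its degree in $\theta$ is at most $n+|Z|\kappa\mu+D\mu\le(1-\varepsilon)\alpha$.

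For $|v|\le\ell$, the argument of $T_n$ is $1+\lambda^2(\ell^2-v^2)/8+O(\lambda^4)$. Since $T_n(\cosh y)=\cosh ny$, the first factor equals
$$\alpha^{(n/\alpha)\sqrt{\ell^2-v^2}+o(1)},\qquad\text{uniformly for }|v|\le\ell.$$
Note that $\mu\lambda\to1$. On $J_1$, the second factor is at least $\alpha^{-C\varepsilon}$ with $C$ independent of $\varepsilon$, and the third is at least $(2/\pi)^{2D}$. We can therefore fix $\varepsilon$, independently of $D$, so that $\Phi\ge\alpha$ on $J_1$ for large $\alpha$.

Next fix $0<\tau<\operatorname{dist}(J_0,Z)$ with $2\varepsilon\log(1/\tau)>\ell$. If $\operatorname{dist}(v,Z)\le2\tau$, the product of the first two factors is at most $\alpha^{\ell+o(1)}\tau^{2\kappa}\le1$. This product is also at most 1 for $\ell\le|v|\le\pi/\lambda$. The third factor is at most $C_D(1+|v|)^{-2D}$ for $|v|\le\pi/\lambda$.

Define $J=\{u\in I:\operatorname{dist}(u,Z)\ge\tau\}$ and $K(t(\theta))=\Phi(\theta)+\Phi(-\theta)$. For $\theta\in[0,\pi]$, write $t(\theta)=x_\alpha+hu$. Since $t'=\sqrt{t(1-t)}$, the variable $u$ increases with $v$, $|u|\le C|v|$, and $u-v\to0$ uniformly for bounded $v$. For large $\alpha$, $u\in J_0$ thus implies $v\in J_1$. Likewise, $u\notin J$ implies $|v|\ge\ell$ or $\operatorname{dist}(v,Z)\le2\tau$. This gives both bounds for the term $\Phi(\theta)$.

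Finally, $-\theta$ stays a fixed distance away from $\theta_\alpha+2\pi\mathbb Z$, and $|u|\le1/h\le C\mu$. Hence $0\le\Phi(-\theta)\le C\mu^{-2D}\le C(1+|u|)^{-D}$. □

**Theorem 3.** *Let $s>0$ and $0<\beta<1$.*

*(i) As $\alpha\to\infty$,*
$$R_\alpha\sim R_\alpha'\sim B_s\Big(\frac{\log\alpha}{2\alpha}\Big)^s.$$

*(ii) The approximation $r_{\alpha,k}$ attains this order. For $s\le1$, the approximation $r_\alpha^*$ also attains the constant.*

**Proof.** *Step 1: the order.* Let $F\in\mathcal G_\beta$. Suppose that the image under $t$ of $(\theta_0-\eta,\theta_0+\eta)\subset(0,\pi)$ contains no Gauss node. With $n=2N-1$, put
$$K(t(\theta))=\Gamma_{n,\eta}(\theta-\theta_0)+\Gamma_{n,\eta}(-\theta-\theta_0).$$
Then $K\le2$ at the nodes, so $\int K\,dF\le2$.

For $|\theta-\theta_0|\le\eta/2$, the argument of $T_n$ in the first term is at least $1+c\eta^2$, so $K\ge e^{cn\eta}/4$. The image of this arc has length $\sin\theta_0\sin(\eta/2)\ge c\eta^2$. Hence $\beta\eta^2e^{cn\eta}\le C$, which gives $\eta\le C\lambda$.

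For large $\alpha$, every $\theta\in[0,\pi]$ therefore has $k+2$ node angles within distance $C\lambda$. By Taylor's formula for $t(\theta)$,
$$d_{k+2}(x)\le C\big(\lambda\sqrt{x(1-x)}+\lambda^2\big),\tag{12}$$
where $C$ depends only on $k$ and $\beta$. Theorem 2(i) now gives the first claim of (ii). It also shows that any pairs $(r_1,F_1)$ and $(r_2,F_2)$ in $\Sigma_s\times\mathcal G_\beta$ with the same $m_0,m_1$ satisfy
$$|r_1(x)-r_2(x)|\le C\big(\lambda\sqrt{x(1-x)}+\lambda^2\big)^s.\tag{13}$$

*Step 2: the sharp upper bound.* Let $A$ return the midpoint of the infimum and supremum of the values $r(x)$ compatible with the data. This shows that $R_\alpha\le\frac12\sup\|r_1-r_2\|$, the supremum being over pairs as in (13).

Suppose that $\limsup R_\alpha/(\lambda/2)^s>B_s$. Then there is $B>B_s$ such that, along a subsequence, some such pairs and some points $x_\alpha$ satisfy
$$r_1(x_\alpha)-r_2(x_\alpha)\ge2B(\lambda/2)^s.$$
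By (13), we may assume that $x_\alpha\to x\in(0,1)$. Put $h=\lambda\sqrt{x(1-x)}\le\lambda/2$. Let $Q_\alpha$ be the Taylor polynomial of degree $k$ of $r_2$ at $x_\alpha$, and set
$$g_{i,\alpha}(u)=h^{-s}(r_i-Q_\alpha)(x_\alpha+hu),\qquad i=1,2.$$
These functions belong to $\Sigma_s$ on intervals exhausting $\mathbb R$. Taylor's formula and (13) give $|g_{i,\alpha}(u)|\le C+|u|^s$ on their whole domains. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$ to limits $g_i\in\Sigma_s(\mathbb R)$. Then $g=(g_1-g_2)/2\in\Sigma_s(\mathbb R)$ and $g(0)\ge B$.

Let $U$ be the component containing 0 of the open set where $g,g',\dots,g^{(k)}$ do not all vanish. All these derivatives vanish at the finite endpoints of $U$, so $g\mathbf 1_U\in\Sigma_s(\mathbb R)$. Since $g(0)>B_s$, the length of $U$ exceeds 2.

Choose a compact interval $I\subset U$ of length greater than 2. The set $Z$ of zeros of $g$ in $I$ is finite. Indeed, by Rolle's theorem, $g,\dots,g^{(k)}$ would all vanish at an accumulation point. Take $\varepsilon,J,J_0$ from Lemma 3.

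The function $|g|$ is bounded away from zero on $J$. Choose polynomials $p$ and $q$ sufficiently close on $J$ to $g$ and $(g_1+g_2)/2$, respectively. For large $\alpha$ we then have
$$p\,(g_{1,\alpha}-q)\ge c>0\quad\text{and}\quad p\,(g_{2,\alpha}-q)\le-c\qquad\text{on }J.$$
Take $K$ from Lemma 3 with $D\ge\deg p+\max(s,\deg q)$, and put
$$\Lambda_i=\int p(u)\big(g_{i,\alpha}(u)-q(u)\big)K(t)\,dF_i(t),\qquad u=(t-x_\alpha)/h.$$
For large $\alpha$, we have $\deg p+\max(k,\deg q)+\deg K\le\alpha$. So $\Lambda_1$ and $\Lambda_2$ are the same linear combination of the entries of $m_0$ and $m_1$. Thus $\Lambda_1=\Lambda_2$.

On the other hand, the integrands are uniformly bounded for $u\notin J$, and each $F_i$ has mass one. Therefore
$$\Lambda_1\ge c\beta|J_0|\,h\alpha-C\to+\infty,\qquad\Lambda_2\le-c\beta|J_0|\,h\alpha+C\to-\infty.$$
This contradiction proves the upper bound in (i).

*Step 3: the sharp lower bound.* Use the variable $y=2t-1\in[-1,1]$. A function $r\in\Sigma_s([-1,1])$ corresponds to $2^{-s}r(2t-1)\in\Sigma_s$.

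Fix $0<\varepsilon<1$ and a nonzero $b\in\Sigma_s(\mathbb R)$ vanishing outside $[-1,1]$. Put
$$\zeta=(1-\varepsilon)\lambda,\qquad M=\lceil\alpha\log^2\alpha\rceil,\qquad a=\frac{M^{-s}}{\log\alpha},\qquad L=k+2,$$
$$r(y)=\zeta^sb(y/\zeta)+\psi(y),\qquad\psi(y)=a(1-y^2)^{L-1/2}T_M(y).$$
With $y=\cos\theta$, we have $\psi=a\sin^{2L-1}\theta\cos M\theta$. Each differentiation in $y$ lowers the power of $\sin\theta$ by at most two. Hence $\|\psi^{(j)}\|\le CaM^j$ for $j\le k+1$. The Hölder constant of order $\gamma$ of $\psi^{(k)}$ is thus $O(aM^s)$, so $r/(1+C/\log\alpha)\in\Sigma_s([-1,1])$. Also, $\int\psi p\,dy=0$ for $p\in\mathcal P_\alpha$, because $M>\alpha+2L$ for large $\alpha$.

We claim that there are $\eta_\alpha\to0$ such that
$$p\in\mathcal P_\alpha,\quad rp\ge-1\text{ on }[-1,1]\quad\Longrightarrow\quad\int_{-1}^1rp\,dy\le\eta_\alpha.\tag{14}$$
Let $S=\{\zeta\le|y|\le1\}$. For $P\in\mathcal P_n$ and $H=\max_S|P|$, we use two known inequalities:
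$$|P'(y)|\le\frac{n|y|\,H}{\sqrt{(1-y^2)(y^2-\zeta^2)}}\quad(\zeta<|y|<1),\qquad|P(y)|\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^{n/2}H\quad(|y|\le\zeta).\tag{15}$$
The first is Bernstein's inequality for a union of intervals [19], written with the equilibrium density of $S$. The second is the Bernstein–Walsh inequality [20]. Here the Green function of $S$ in the gap is $\frac12\operatorname{arcosh}\frac{1+\zeta^2-2y^2}{1-\zeta^2}$, which is largest at $y=0$.

Given $p$ as in (14), take $P=(1-y^2)^Lp$ and $n=\alpha+2L$. On $S$ we have
$$aT_MP=\sqrt{1-y^2}\,rp\ge-1.$$
Suppose that $P=\pm H$ at $\cos\theta^*\in S$. Take an arc of length $2\pi/M$ that contains $\theta^*$ and whose image lies in $S$. At some point of this arc $\cos M\theta=\mp1$, and there $\pm P\le1/a$.

By (15), $|dP/d\theta|\le nH\big(1+\sqrt{\zeta/(|y|-\zeta)}\big)$ on the arc. For $\zeta\le1/2$, the quantity $|y|-\zeta$ is at least $1/\pi$ times the angular distance to the gap. Integrating along the arc gives
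$$H\le\frac1a+CnH\Big(\frac1M+\sqrt{\frac\zeta M}\Big)=\frac1a+o(1)H.$$
So $H\le2/a$ for large $\alpha$. The second inequality in (15) now gives $|p|\le C\alpha^{1-\varepsilon}/a$ on $[-\zeta,\zeta]$. Therefore
$$\int rp\,dy=\int\zeta^sb(y/\zeta)\,p\,dy\le\frac{C\zeta^{s+1}\alpha^{1-\varepsilon}}a\le C\alpha^{-\varepsilon}(\log\alpha)^{3s+2}=:\eta_\alpha,$$
which proves (14).

Consider the functionals $p\mapsto\int rp\,d\nu$ on $\mathcal P_\alpha$, where $\nu\ge0$ has mass at most $\eta_\alpha$. They form a compact convex set. This set contains $p\mapsto-\int rp\,dy$. Otherwise, separation would give $p$ with
$$\int rp\,dy>\eta_\alpha\max\big(0,\max(-rp)\big),$$
and a positive multiple of $p$ would contradict (14). Hence some such $\nu$ satisfies
$$\int rp\,(dy+d\nu)=0\qquad\text{for all }p\in\mathcal P_\alpha.$$

Normalize $dy+d\nu$ and return to $[0,1]$. The resulting design dominates $2/(2+\eta_\alpha)$ times the uniform distribution, and this factor exceeds $\beta$ for large $\alpha$. For each such $\alpha$, approximate $\nu$ weakly by smooth nonnegative densities of the same mass. This gives designs $G_j\in\mathcal G_\beta$.

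Apply Lemma 1 to $2^{-s}r(2t-1)/(1+C/\log\alpha)$. It gives functions $r_j\in\Sigma_s$ converging to this one, with $m_1(r_j,G_j)=0$. Even a method that knows $G_j$ cannot distinguish $r_j$ from $-r_j$. Thus
$$R_\alpha'\ge\frac{2^{-s}(\zeta^s\|b\|-a)}{1+C/\log\alpha}=(1-o(1))(1-\varepsilon)^s\|b\|\,(\lambda/2)^s.$$
Letting $\varepsilon\downarrow0$ and $\|b\|\uparrow B_s$ completes the proof of (i).

*Step 4: the approximation $r_\alpha^*$.* By Theorem 1(i), it suffices to show that $\limsup\rho_\alpha(x_\alpha)/\lambda\le1/2$ along any sequence of designs $F_\alpha\in\mathcal G_\beta$ and points $x_\alpha\to x$. For $x\in\{0,1\}$, this follows from Remark 1 and (12).

For $0<x<1$, apply Lemma 3 with $I=[-\ell,\ell]$, $\ell>1$, $Z=\emptyset$ and $D=2$. Then $\int K\,dF_\alpha\to\infty$ and $\int u^2K\,dF_\alpha\le\ell^2\int K\,dF_\alpha+C$. Hence $\rho_\alpha(x_\alpha)\le(\ell+o(1))h$. Since $h\le\lambda/2$, letting $\ell\downarrow1$ finishes the proof. □

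**Remark 2.** All the lower bounds remain valid if the moments $m(2,j)$ are also given, because $Y=r(X)$ and $Y=-r(X)$ share these moments.

### 2.3. A comparative study

**Example 1.** Let $X\sim U(0,1)$, as in (1). The nodes are the shifted Legendre zeros. Their angular gaps, including those at the two ends, are at most $\pi/(N+1/2)$ [17, §6.3]. So $\delta_\alpha\le\pi/(\alpha+1)$. For $\alpha\ge2k+3$, Theorem 1(i), Remark 1 and (7) give
$$\|r_\alpha^*-r\|\le2\Delta\Big(r,\frac{2\pi}{\alpha+1}\Big),\qquad\|r_{\alpha,k}-r\|\le(k+2)\Big(\frac\pi{\alpha+1}\Big)^{k+1}\|r^{(k+1)}\|.$$
Table 1 compares these bounds with (1). The new bounds hold unchanged for every design that shares its first $\alpha$ moments with the uniform one.

**Table 1.** Uniform error bounds for $X\sim U(0,1)$.

| Assumption on $r$ | From (1) | From Theorems 1 and 2 |
|---|---|---|
| Hölder of order $\gamma\le1$ | $O(\alpha^{-\gamma/(\gamma+2)})$ | $O(\alpha^{-\gamma})$ |
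| $C^2$ | $O(\alpha^{-1})$ | $O(\alpha^{-2})$ |
| $C^{k+1}$, $k\ge2$ | $O(\alpha^{-1})$ | $O(\alpha^{-k-1})$ |

**Example 2.** Suppose that $F$ is doubling on $[0,1]$: doubling a subinterval about its centre multiplies its mass by at most a fixed constant. This covers all beta distributions, and all measurable densities lying between two positive constants. Mastroianni and Totik [21] proved that the gaps between the Gauss nodes are then $O(1/N)$. Theorem 2 gives the error $O(\alpha^{-k}\omega(1/\alpha))$ on $W^kH^\omega$, without smoothness or knowledge of the design.

Knowing $F$ cannot improve this order. Take $\alpha+2$ disjoint bumps of the form (11), with $1/(\alpha+2)$ in place of $\delta_\alpha$. Some linear combination, with largest absolute coefficient 1, has $m_1=0$. For small $c_k$ it lies in $W^kH^\omega$.

**Example 3.** For $\beta=1$, the class $\mathcal G_\beta$ contains only the uniform design, and the minimax order on $\Sigma_s$ is $\alpha^{-s}$. For every $0<\beta<1$, Theorem 3 gives instead
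$$R_\alpha\sim\frac{\log\alpha}{2\alpha}\quad(s=1),\qquad R_\alpha\sim\frac{\log^2\alpha}{16\alpha^2}\quad(s=2).$$
The unfavourable designs of Step 3 depend on $\alpha$, and they tend to the uniform design in total variation.

## 3. Approximating the derivative function

The polynomial $q_x$ defined by (6) also recovers derivatives. For $1\le l\le k$, put
$$r^{[l]}_{\alpha,k}(x)=\frac{d^l}{dt^l}q_x(t)\Big|_{t=x}.$$
The construction in [1, Remark 2] assumes a uniform design and boundary conditions on $r$. Neither is needed here.

**Theorem 4.** *Let $1\le l\le k$ and $\alpha\ge2k+3$, and let $F$ be any design with infinite support.*

*(i) For all $x\in[0,1]$, all $r\in W^kH^\omega$ and all designs in $\mathcal F_\alpha(F)$,*
$$|r^{[l]}_{\alpha,k}(x)-r^{(l)}(x)|\le\frac{2^{(k+1)/2}}{(k-l)!}\,d^{k-l}\omega(d),\qquad d=d_{k+2}(x).$$

*(ii) The uniform minimax error for $r^{(l)}$ over $W^kH^\omega\times\mathcal F_\alpha(F)$ lies between two positive multiples of $\delta_\alpha^{k-l}\omega(\delta_\alpha)$, with factors depending only on $k$. The same holds when the designs are required to have smooth positive densities.*

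**Proof.** (i) Order the interpolation points in (8) as $t_0<\dots<t_k$. Repeated use of Rolle's theorem gives zeros $\eta_0<\dots<\eta_{k-l}$ of $(r-L_{\mathbf t}r)^{(l)}$ with $t_i\le\eta_i\le t_{i+l}$. Thus $(L_{\mathbf t}r)^{(l)}$ is the Lagrange interpolant of $r^{(l)}\in W^{k-l}H^\omega$ at these zeros.

Assign to $\eta_i$ the point $t_i$ if $\eta_i\le x$, and the point $t_{i+l}$ otherwise. This assignment is injective and does not decrease the distance to $x$. Applying (10) to $r^{(l)}$ therefore gives
$$|r^{(l)}(x)-(L_{\mathbf t}r)^{(l)}(x)|\le\frac{d^{k-l}\omega(d)}{(k-l)!}\prod_{i=0}^k\Big(1+\frac{(x-t_i)^2}{d^2}\Big)^{1/2}.$$
Now differentiate the polynomial identity (8) $l$ times, and use (9) with the Cauchy–Schwarz inequality.

(ii) The upper bound follows from (i), (2) and $d\le(k+2)\delta_\alpha$. For the lower bound, apply Lemma 2 to the function (11). The indistinguishable functions $\pm r_n$ satisfy
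$$\|r_n^{(l)}\|\to c_k\|\varphi^{(l)}\|\,\delta_\alpha^{k-l}\omega(\delta_\alpha).\qquad\square$$

## 4. Conclusion

For a design on $[0,1]$ with infinite support that is known only through its moments, the attainable accuracy can be computed from those moments. On $H^\omega$ it is exactly $\omega(\rho_\alpha(x))$ away from the endpoints. On smoother classes, the largest gap between Gauss nodes determines the uniform error up to constants. Over densities $f\ge\beta$ with $0<\beta<1$, the minimax error on $\Sigma_s$ is asymptotic to $B_s(\log\alpha/(2\alpha))^s$, whether or not the density is known.

The results assume exact moments and do not address numerical stability. The constants in Theorems 2 and 4 are not claimed to be sharp. For $s>1$, the constant in Theorem 3 is attained by the midpoint rule, while the explicit approximation $r_{\alpha,k}$ is only shown to attain the order.
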